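# Load Sharing on an Aircraft DC Bus under First-Order Thermal Limits: The Exact Worst-Case Cost of Not Knowing the Mission

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel sources on a DC bus are usually made to share current in fixed proportions so that none is over-stressed. We take the avoidance of over-stress itself as the objective. Each of $n$ sources starts cold, heats with the square of its current, and cools with one known time constant. We ask by what factor the current ratings must be raised for a feedback controller to carry every load profile that a planner with full foresight could carry. In the worst case over ratings and time constants, the threshold is exactly $K_n$, where $K_1=1$ and $K_{n-1}=K_n\tanh(K_nK_{n-1})$. Thus $K_2\approx1.20$, $K_{10}\approx1.59$ and $K_n^2\sim\frac12\ln n$. For ideal voltage sources and delay-free communication, a distributed adaptive controller achieves every factor above $K_n$. It keeps the bus voltage in any prescribed band and needs only bounds on the electrical parameters. No controller achieves a factor below $K_n$ for all fleets, even with a load forecast of fixed length. Sharing in fixed proportions, or through stable linear time-invariant filters, has no finite worst-case factor, even for two sources.

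## I. Introduction

### A. Motivation

In a series-hybrid aircraft, a turbo-generator and one or more batteries feed the propulsion load through a common DC bus. Syed, Machado, Würfel, Hanli and Schiffer [1] designed a distributed adaptive controller for this bus. For a constant load and unknown line parameters, they prove local convergence to the nominal voltage and to prescribed current ratios.

The purpose of these ratios is to protect the sources from over-stress. However, [1] also notes that the battery covers short peaks, which permits a smaller generator. When sources exceed their continuous ratings for limited times, their stress depends on the heat accumulated over the whole mission. A steady-state ratio does not bound that heat.

A source that heats quickly can help with a short peak, but must be used sparingly during a long one. When a peak begins, the controller does not know how long it will last or when the next will come. This paper determines how much extra capacity that ignorance requires, and gives a sharing law that needs no more.

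### B. Literature Review

Consensus-based controllers for DC microgrids [2], [3], on which [1] builds, enforce proportional sharing at equilibrium. In power electronics, temperature-based sharing [4] and power routing [5] shift load away from stressed modules. For hybrid aircraft, predictive energy management optimizes the power split along a predicted mission [6]. To our knowledge, none of these methods has a thermal guarantee covering all missions that the hardware could carry.

Causal and clairvoyant dispatch have been compared for energy storage. Evans, Angeli and Tindemans [7] show that, for discharge-only devices with power and energy limits, one causal policy serves every feasible request. This fails when devices have availability windows [8]. Li, Shetty, Poolla and Varaiya [9] introduced the *price of causality*, which measures the extra procurement needed for causal allocation. Our margin is a quantity of this kind. The storage constraints in these works are linear, whereas Joule heating is quadratic and decays at a different rate in each source.

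In online scheduling, Bansal, Kimbrel and Pruhs [10] obtain constant competitive ratios for the peak temperature of one processor whose work can be deferred. Bampis et al. [11] study temperature-aware scheduling on identical processors. On a DC bus the load cannot be deferred, and the difficulty comes from the differences between sources. We know of no earlier bound for this problem that is independent of the ratings and time constants.

Our design uses three existing ideas. The adaptive compensation of the lines follows [1]. The concave majorant in Proposition 2 is the standard offline solution under cumulative constraints [12], [13]. The window minimum in our sharing law is a weighted form of the one-sided minimal operator [14].

### C. Contributions

We add one thermal state per source to the electrical model of [1]. Under Assumption 1 below, we obtain the following results.

- **A sharing law with a universal margin.** An explicit causal law carries every serviceable mission with ratings enlarged by $K_n$, for all ratings and time constants (Proposition 3).
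- **A distributed adaptive realization.** With unknown lines and an unmeasured load, the closed loop achieves any margin $K>K_n$ and any voltage band when started from rest (Proposition 4). For convergent loads, the voltage converges from every initial state (Proposition 1).
- **A matching lower bound for every $n$.** For each $K<K_n$ and each finite forecast horizon, there is a fleet on which no controller holds the voltage band with margin $K$ (Proposition 5).
- **The failure of proportional sharing.** For two suitably rated sources whose time constants have ratio $\Gamma$, fixed proportions need a margin of at least $\frac12\Gamma^{1/4}$. Stable linear time-invariant splits need at least $\frac14\Gamma^{1/4}$ (Proposition 6).

Propositions 4 and 5 together form the main result.

### D. Organization of the Paper

Section II describes the system, and Section III formulates the problem. Section IV presents and analyzes the controller. Section V proves the lower bounds. Section VI concludes, and the Appendix evaluates the constants.

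### E. Notation

A *signal* is a locally bounded real Borel function on $[0,\infty)$, extended by zero to negative times. We write $x_+=\max\{x,0\}$ and use $*$ for convolution. For $\tau>0$, let

$$
\|x\|_{\tau,t}^2=\frac1\tau\int_0^t e^{-(t-t')/\tau}x(t')^2\,dt',\qquad \|x\|_\tau=\sup_{t\ge0}\|x\|_{\tau,t}.
$$

These seminorms are monotone in $|x|$ and have the following properties.

**(N1)** If $x\in L^2$, then $\|x\|_\tau\le\|x\|_{L^2}/\sqrt\tau$, and $\|x\|_{\tau,t}\to0$ as $t\to\infty$.

**(N2)** For a probability measure $\nu$ on $[0,\infty)$, Minkowski's inequality gives $\|\nu*x\|_{\tau,t}\le\int\|x\|_{\tau,t-t'}\,\nu(dt')\le\|x\|_\tau$.

**(N3)** For $\tau\le\tau'$, the function $(1+\tau s)/(1+\tau's)$ is the Laplace transform of a probability measure $\nu$, and $\|x\|^2_{\tau',\cdot}=\nu*\|x\|^2_{\tau,\cdot}$. Hence $\|x\|_{\tau'}\le\|x\|_\tau$. Comparing kernels also gives $\|x\|_\tau\le\sqrt{\tau'/\tau}\,\|x\|_{\tau'}$.

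## II. System Setup

We consider one propulsion lane, with the following components.

- There are $n\ge2$ distributed generation units (DGUs). Each is a controllable voltage source connected to the bus by a resistive-inductive line.
- The bus is a capacitor. The propulsion unit draws a time-varying current in parallel with a constant conductance.
- Each DGU has one thermally limiting part, such as a winding, a power module or a cell stack. We describe it by a continuous current rating $c_i$ and a time constant $\tau_i$, as in the first-order model used for thermal overload protection [15].

We call the list $(c_i,\tau_i)_{i=1}^n$ a *fleet*.

## III. Model, Objectives and Solution Approach

### A. Electrical and Thermal Model

Let $V$ be the bus voltage, $V^*$ its reference, and $v=V-V^*$. The load current is $I_\ell(t)+YV$. Its value at nominal voltage, $d=I_\ell+YV^*$, is called the *mission*. The model of [1] becomes

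$$
L_i\dot I_i=-V-R_iI_i+u_i,\qquad C\dot v=\sum_{i=1}^n I_i-d-Yv. \tag{1}
$$

The temperature rise of DGU $i$, divided by its permitted value, obeys

$$
\tau_i\dot\vartheta_i=-\vartheta_i+(I_i/c_i)^2,\qquad\vartheta_i(0)=0.
$$

The thermal limit $\vartheta_i\le1$ is therefore equivalent to $\|I_i\|_{\tau_i}\le c_i$.

**Assumption 1.**

1. The voltages $u_i$ are the control inputs. No instantaneous limit is imposed on $u_i$ or $I_i$.
2. DGU $i$ measures $I_i$. It receives $V$, and one signal from DGU $i-1$ if $i>1$, without delay.
3. The constants $R_i,L_i,C,Y$ are unknown and lie in known compact subintervals of $(0,\infty)$.
4. The constants $c_i,\tau_i>0$ are known. The DGUs are numbered so that $\tau_1\le\dots\le\tau_n$.
5. The mission $d$ is an unmeasured signal.

A mission is *serviceable* if there are signals $x_i^*$ with

$$
d=\sum_{i=1}^n x_i^*,\qquad \|x_i^*\|_{\tau_i}\le c_i\quad(i=1,\dots,n). \tag{2}
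$$

The $x_i^*$ may depend on the whole future of $d$. Serviceable missions are thus those that a clairvoyant planner could carry at nominal voltage.

### B. Objectives

The system starts *from rest* if $v$, all currents and all controller states are initially zero. Fix $\Delta>0$ and $K>0$.

**Objective 1 (Voltage band).** From rest, $|v(t)|\le\Delta$ for all $t$ on every serviceable mission.

**Objective 2 (No over-stress with margin $K$).** From rest, $\|I_i\|_{\tau_i}\le Kc_i$ for all $i$ on every serviceable mission.

Objective 2 says that sources with ratings $Kc_i$ and the same time constants never overheat on a serviceable mission. Both objectives are required of every closed-loop solution.

A controller has *preview* $t_p\ge0$ if each closed-loop solution on $[0,t]$ can be continued under every serviceable mission that agrees with the given one on $[0,t+t_p]$. It is *causal* if $t_p=0$.

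### C. Solution Approach

Define $K_1=1$ and, for $n\ge2$, define $K_n>0$ by

$$
K_n\tanh(K_nK_{n-1})=K_{n-1}. \tag{3}
$$

The left side increases from $0$ to $\infty$ with $K_n$. The solution is therefore unique, and $K_n>K_{n-1}$. The Appendix shows that $K_n^2=\frac12\ln(4n\ln n)+o(1)$.

| $n$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $K_n$ | 1.200 | 1.308 | 1.381 | 1.434 | 1.587 |

A voltage loop will produce a total current request. The request travels along the DGUs in order of increasing time constant, and each DGU keeps a part and passes on the rest. We choose the parts so that each remainder is still serviceable by the later DGUs, after a controlled enlargement of their ratings. Adaptive current loops then deliver the parts through the unknown lines.

## IV. A Distributed Control Law for Thermal Load Sharing and Voltage Regulation

### A. Proposed Distributed Control Law

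The basic element is a causal operator $y=\mathcal P_{c,\tau,\Lambda}\,r$, with parameters $c,\tau>0$ and $\Lambda>1$. It maps an incoming request $r$ to a remainder $y$:

$$
\begin{aligned}
m(t)^2&=\min\left\{r(t)^2,\ \inf_{0<h\le\infty}\frac{\int_0^h e^{-t'/\tau}r(t-t')^2\,dt'}{\int_0^h e^{-t'/\tau}\,dt'}\right\},\qquad m\ge0,\\
\mu&=\min\left\{\max\{m,c\},\ \frac{c\Lambda^2}{\Lambda^2-1}\right\},\\
y&=\Lambda\,\operatorname{sgn}(r)\sqrt{(1-c/\mu)(r^2-c\mu)}.
\end{aligned} \tag{4}
$$

Here $m$ is the *smallest* weighted root-mean-square value of the request over windows ending at the present time. The DGU keeps the whole request while $m\le c$, and hands over part of it once $m>c$.

A second form of (4) will be useful. For $\lambda\ge0$, put

$$
f(\lambda)=(\sqrt\lambda-1)_+^2,\qquad p(\lambda)=\min\left\{1,\Lambda\sqrt{f'(\lambda)}\right\},\qquad \bar\lambda=\left(\frac{\Lambda^2}{\Lambda^2-1}\right)^2.
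$$

The function $f$ is 1-Lipschitz. The function $p$ is continuous and nondecreasing, vanishes on $[0,1]$, and equals one on $[\bar\lambda,\infty)$. Moreover,

$$
\int_0^\lambda p^2\le\Lambda^2f(\lambda),\qquad\text{with equality for }\lambda\le\bar\lambda. \tag{5}
$$

For $c=1$ we have

$$
y^2=\int_0^{r^2}p\big(\min\{\lambda,m^2\}\big)^2\,d\lambda. \tag{6}
$$

Indeed, both sides vanish if $m\le1$. Otherwise the integral equals $\Lambda^2(\mu-1)^2+\Lambda^2(1-1/\mu)(r^2-\mu^2)$, which is $y^2$. By scaling, for every $c$, the value $y(t)$ lies between $0$ and $r(t)$.

Now set

$$
\sigma_i=\frac{K_n}{K_{n-i}}\quad(0\le i<n),\qquad \Lambda_i=\frac{\sigma_i}{\sigma_{i-1}}>1\quad(1\le i<n).
$$

In particular, $\sigma_0=1$ and $\sigma_{n-1}=K_n$. The controller has three parts. DGU 1 computes the total request:

$$
r_0=\xi-k_Pv,\qquad\dot\xi=-k_P\omega v. \tag{7}
$$

The request is divided along the chain:

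$$
r_i=\mathcal P_{\sigma_{i-1}c_i,\,\tau_i,\,\Lambda_i}\,r_{i-1}\quad(i<n),\qquad r_n=0,\qquad x_i=r_{i-1}-r_i. \tag{8}
$$

Each DGU tracks a filtered copy of its part:

$$
\begin{aligned}
T\dot\varphi_i&=x_i-\varphi_i,\qquad z_i=I_i-\varphi_i,\\
T_R\dot{\hat R}_i&=-I_iz_i,\qquad T_L\dot{\hat L}_i=-\dot\varphi_iz_i,\\
u_i&=V-k_zz_i+\hat R_iI_i+\hat L_i\dot\varphi_i.
\end{aligned} \tag{9}
$$

All gains $k_P,\omega,T,T_R,T_L,k_z$ are positive. The parts $x_i$ sum to $r_0$ and lie between $0$ and $r_0$. Thus the chain never asks one source to charge another.

### B. Closed-loop Dynamics

Let $\Phi=\sum_i\varphi_i$ and $Z=\sum_i z_i$, and define

$$
S_i=\tfrac12\left[L_iz_i^2+T_R(\hat R_i-R_i)^2+T_L(\hat L_i-L_i)^2\right],\qquad \zeta=\sum_{i=1}^n\sqrt{S_i(0)/k_z}.
$$

**Proposition 1.** *Let $\omega T\le1$ and let $R_i,L_i,C,Y$ be any positive constants. For every mission and initial state, the system (1), (7)–(9) has a solution, and every solution extends to $[0,\infty)$. Along every solution, $\sum_i\|z_i\|_{L^2}\le\zeta$ and*

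$$
C\dot v=\Phi-Yv-(d-Z),\qquad T\dot\Phi=\xi-k_Pv-\Phi,\qquad\dot\xi=-k_P\omega v. \tag{10}
$$

*If $d(t)\to\bar d$, then $v(t)\to0$ and $r_0(t)\to\bar d$.*

*Proof.* The infimum in (4) is upper semicontinuous in $t$, so $m$ is Borel. The map $r\mapsto m$ is 1-Lipschitz in the supremum norm. Also, $y$ is a continuous function of $(r,m)$ on $\{0\le m\le|r|\}$. Hence $r_0\mapsto x_i$ is causal and continuous in the supremum norm on bounded intervals. Schauder's theorem, applied to the integral equations, gives a local absolutely continuous continuation of any solution history. Uniqueness will not be needed.

Equations (1) and (9) give

$$
L_i\dot z_i=-k_zz_i+(\hat R_i-R_i)I_i+(\hat L_i-L_i)\dot\varphi_i,
$$

so $\dot S_i=-k_zz_i^2$. This bounds $z_i,\hat R_i,\hat L_i$ and proves the $L^2$ estimate. Summing over $i$ and using $\sum_i x_i=r_0$ gives (10).

System (10) is linear with a locally bounded input, and $|x_i|\le|r_0|$. All states and their derivatives are therefore bounded on bounded intervals, so solutions extend to $[0,\infty)$.

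The characteristic polynomial of (10) is proportional to

$$
\chi(s)=s(1+Ts)(Cs+Y)+k_P(s+\omega).
$$

It is Hurwitz, because its coefficients are positive and $(C+TY)(Y+k_P)>CTk_P\omega$. If $d\to\bar d$, then $Z\in L^2$ implies $(v,\Phi,\xi)\to(0,\bar d,\bar d)$. ∎

### C. Analysis of the Sharing Law

We use two elementary inequalities. First, for real $r,x$ and $w\ge0$,

$$
(r-x)^2+wx^2\ge\frac{w}{1+w}\,r^2. \tag{11}
$$

Second, let $w:[0,b]\to[0,N]$ be nonincreasing and let $g$ be integrable. Integration over the level sets of $w$ gives Hardy's lemma:

$$
\int_0^a g\le\eta\ \text{ for all }a\in[0,b]\quad\Longrightarrow\quad\int_0^b wg\le N\eta. \tag{12}
$$

The thermal cost of one stage is governed by

$$
\kappa(\Lambda)^2:=\int_0^\infty(1-p(\lambda))^2\,d\lambda=\Lambda\operatorname{artanh}(1/\Lambda). \tag{13}
$$

The integral is evaluated in the Appendix. Equation (3) says exactly that $\kappa(K_j/K_{j-1})=K_j$. Therefore

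$$
\sigma_{i-1}\,\kappa(\Lambda_i)=K_n\qquad(1\le i<n). \tag{14}
$$

**Proposition 2.** *Let $r$ be any signal and let $y=\mathcal P_{c,\tau,\Lambda}\,r$. Then:*

*(a) $\|r-y\|_\tau\le\kappa(\Lambda)\,c$.*

*(b) For every signal $x^*$ with $\|x^*\|_\tau\le c$, and every $t$,*

$$
\|y\|_{\tau,t}\le\Lambda\,\|r-x^*\|_{\tau,t}.
$$

*Proof.* Scale currents so that $c=1$. Regard all signals as functions of the clock $a=e^{t'/\tau}\in(0,\infty)$. Fix $t$ and put $b=e^{t/\tau}$. Then $\|x\|_{\tau,t}^2=b^{-1}\int_0^b x^2\,da$.

Write $q=r^2$, $\ell=m^2$ and $A(a)=\int_0^a q$. We have $\ell\le q$. By (4) and Lebesgue's differentiation theorem,

$$
\ell(a)=\inf_{0\le a'<a}\frac{A(a)-A(a')}{a-a'}\qquad\text{for almost every }a. \tag{15}
$$

Let $\hat A$ be the least concave majorant of $A$ on $[0,b]$, and let $\rho=\hat A'$. The function $\rho$ is bounded, nonnegative and nonincreasing. Also, $\hat A=A$ at both endpoints.

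*Step 1: an identity linking $\ell$ and $\rho$.* Fix $\lambda\ge0$. Let $F(a)=A(a)-\lambda a$ and $M(a)=\max_{[0,a]}F$. Both functions are Lipschitz on $[0,b]$. We have $M'=0$ on the open set $\{F<M\}$, and $M'=q-\lambda$ almost everywhere on $\{F=M\}$. By (15), the latter set equals $\{\ell\ge\lambda\}$ up to a null set.

The affine function $M(b)+\lambda a$ majorizes $A$, and hence majorizes $\hat A$. Thus $M(b)$ is also the maximum of $\hat A(a)-\lambda a$. These two descriptions give

$$
\int_0^b(q-\lambda)\mathbf 1_{\{\ell\ge\lambda\}}\,da=M(b)=\int_0^b(\rho-\lambda)_+\,da. \tag{16}
$$

Let $\psi$ be bounded, continuous and monotone on $[0,\infty)$. Integrate (16) against $d\psi(\lambda)$, and add $\psi(0)$ times its instance at $\lambda=0$. Since $\ell\le q$, Fubini's theorem yields

$$
\int_0^b\!\int_0^{q(a)}\psi\big(\min\{\lambda,\ell(a)\}\big)\,d\lambda\,da=\int_0^b\!\int_0^{\rho(a)}\psi(\lambda)\,d\lambda\,da. \tag{17}
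$$

*Step 2: proof of (a).* Apply the triangle inequality in $L^2(0,q)$ to $1=p+(1-p)$, with $p$ evaluated at $\min\{\lambda,\ell\}$. By (6),

$$
(r-y)^2=(|r|-|y|)^2\le\int_0^q\big(1-p(\min\{\lambda,\ell\})\big)^2\,d\lambda.
$$

Identity (17) with $\psi=(1-p)^2$ now gives $\int_0^b(r-y)^2\le b\,\kappa(\Lambda)^2$.

*Step 3: proof of (b).* By (6), (17) with $\psi=p^2$, and (5),

$$
\int_0^b y^2\le\Lambda^2\int_0^b f(\rho).
$$

It remains to show that $\int_0^b f(\rho)\le\int_0^b(r-x^*)^2$. Put $w=(\sqrt\rho-1)_+$, which is bounded and nonincreasing. The hypothesis on $x^*$ says that $\int_0^a(x^{*2}-1)\le0$ for all $a$. Hence $\int_0^b wx^{*2}\le\int_0^b w$ by (12).

On each component of $\{\hat A>A\}$, the function $\rho$ is constant and has the same integral as $q$. Almost everywhere else, $\rho=q$. We may therefore replace $q$ by $\rho$ in an integral against $w/(1+w)$. Using (11),

$$
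\int_0^b(r-x^*)^2\ge\int_0^b\left(\frac{wq}{1+w}-wx^{*2}\right)\ge\int_0^b\left(\frac{w\rho}{1+w}-w\right)=\int_0^b f(\rho).\qquad∎
$$

Part (b) compares only accumulated squares. The causal remainder and the clairvoyant remainder may occur at different times and have different amplitudes. The next lemma shows that this comparison is nevertheless sufficient for all slower sources.

**Lemma 1.** *Let $y$ and finitely many $x_j^*$ be signals with $\|y\|_{\tau,t}\le\|\sum_j x_j^*\|_{\tau,t}$ for all $t$. Then $y=\sum_j y_j$ for signals $y_j$ satisfying*

$$
\|y_j\|_{\tau',t}\le\|x_j^*\|_{\tau',t}\qquad\text{for all }t\text{ and all }\tau'\ge\tau.
$$

*Proof.* Put $X=\sum_j|x_j^*|$ and $g_j=|x_j^*|/X$, with equal shares where $X=0$. Define

$$
\alpha(t)=\int_0^t e^{t'/\tau}y^2\,dt',\qquad\alpha^*(t)=\int_0^t e^{t'/\tau}X^2\,dt'.
$$

By hypothesis, $\alpha\le\alpha^*$. For $a$ in the range of $\alpha^*$, let $G_j(a)$ be the value of $g_j$ at the first time $t\ge0$ with $\alpha^*(t)=a$. Then $\sum_jG_j=1$. Moreover, $g_j=G_j\circ\alpha^*$ outside the countably many intervals on which $\alpha^*$ is constant, and $X=0$ almost everywhere on those intervals.

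Set $y_j=(G_j\circ\alpha)\,y$. Changing variables twice gives

$$
\int_0^t e^{t'/\tau}y_j^2\,dt'=\int_0^{\alpha(t)}G_j^2\le\int_0^{\alpha^*(t)}G_j^2=\int_0^t e^{t'/\tau}x_j^{*2}\,dt'.
$$

This is the claim for $\tau'=\tau$. Property (N3) extends it to $\tau'\ge\tau$. ∎

**Proposition 3.** *Let $\tau_1\le\dots\le\tau_n$. For every signal $r_0$, the chain (8) satisfies $\|x_i\|_{\tau_i}\le K_nc_i$ for $i<n$. If $r_0=\sum_{i=1}^n x_i^*$ with $\|x_i^*\|_{\tau_i}\le c_i$ for $i<n$, then also*

$$
\|x_n\|_{\tau_n,t}\le K_n\|x_n^*\|_{\tau_n,t}\qquad\text{for all }t. \tag{18}
$$

*In particular, $\|x_i\|_{\tau_i}\le K_nc_i$ for all $i$ whenever $r_0$ is serviceable.*

*Proof.* The first claim follows from Proposition 2(a) and (14).

For the second, we show by induction on $i<n$ that there is a decomposition

$$
r_i=\sum_{j>i}x_j^{(i)},\qquad\|x_j^{(i)}\|_{\tau_j,t}\le\sigma_i\|x_j^*\|_{\tau_j,t}\quad\text{for all }t.
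$$

This holds for $i=0$. Suppose it holds for $i-1$. Then $\|x_i^{(i-1)}\|_{\tau_i}\le\sigma_{i-1}c_i$, so Proposition 2(b) gives

$$
\|r_i\|_{\tau_i,t}\le\Big\|\sum_{j>i}\Lambda_ix_j^{(i-1)}\Big\|_{\tau_i,t}\qquad\text{for all }t.
$$

Since $\tau_j\ge\tau_i$ for $j>i$, Lemma 1 supplies the required decomposition of $r_i$. At $i=n-1$ we have $r_{n-1}=x_n$ and $\sigma_{n-1}=K_n$, which proves (18). ∎

### D. Closed-loop Thermal and Voltage Guarantees

The chain receives $r_0$ rather than $d$. We tune the voltage loop so that this does not enlarge the margin.

**Proposition 4.** *Let Assumption 1 hold. Choose the gains so that, for all admissible $C$ and $Y$,*

$$
\omega<\frac YC,\qquad T\le\min\left\{\frac{C}{2Y+4k_P},\ \frac{\tau_1}{2}\right\}. \tag{19}
$$

*Then, on every serviceable mission, every solution of (1), (7)–(9) from rest satisfies*

$$
\|I_i\|_{\tau_i}\le K_nc_i+\frac{(K_n+1)\zeta}{\sqrt{\tau_i}},\qquad\limsup_{t\to\infty}\|I_i\|_{\tau_i,t}\le K_nc_i, \tag{20}
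$$

$$
\sup_t|v(t)|\le\frac{\sqrt2}{k_P\sqrt T}\Big(\zeta+\sum_{i=1}^n c_i\sqrt{\tau_i}\Big). \tag{21}
$$

*Consequently, for every fleet, every $K>K_n$ and every $\Delta>0$, one choice of gains meets Objectives 1 and 2 for all admissible electrical parameters.*

*Proof.* Condition (19) implies $\omega<1/(2T)$, so Proposition 1 applies. By (7) and (10), the transfer function from $d-Z$ to $r_0$ is

$$
G(s)=\frac{k_P(s+\omega)(1+Ts)}{\chi(s)}.
$$

We have $\chi(0)>0$ and

$$
\begin{aligned}
\chi(-\omega)&=-\omega(1-T\omega)(Y-C\omega)<0,\\
\chi\!\left(-\tfrac1{2T}\right)&=\frac{C-2TY-4Tk_P}{8T^2}+k_P\omega>0,\\
\chi\!\left(-\tfrac1T\right)&=k_P(\omega-1/T)<0.
\end{aligned}
$$

Hence $\chi$ has real roots $-\omega_1,-\omega_2,-\omega_3$, where

$$
0<\omega_1<\omega<\omega_2<\frac1{2T}<\omega_3<\frac1T.
$$

Since $G(0)=1$,

$$
G(s)=\frac{1+s/\omega}{1+s/\omega_1}\cdot\frac{1+Ts}{1+s/\omega_3}\cdot\frac1{1+s/\omega_2}. \tag{22}
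$$

Each factor is the Laplace transform of a probability measure. From rest, therefore, $r_0=\nu*(d-Z)$ for a probability measure $\nu$.

Take $x_i^*$ as in (2). Decompose $r_0$ into $\nu*x_i^*$ for $i<n$ and the last term $\nu*x_n^*-\nu*Z$. By (N2) and Proposition 3,

$$
\|x_i\|_{\tau_i}\le K_nc_i\quad(i<n),\qquad\|x_n\|_{\tau_n,t}\le K_nc_n+K_n\|\nu*Z\|_{\tau_n,t}.
$$

Both $\nu*Z$ and each $z_i$ have $L^2$ norm at most $\zeta$. Moreover, $I_i=\varphi_i+z_i$, and $\varphi_i$ is the convolution of $x_i$ with a probability measure. Properties (N1) and (N2) now give (20).

For the voltage, (7) gives $k_Pv=-r_0+\omega e^{-\omega\,\cdot}*r_0$. Thus $\sup|v|\le(2/k_P)\sup|r_0|$. The first two factors in (22) do not increase the supremum norm. Applying the Cauchy–Schwarz inequality to the third, followed by (N3) and (N1), we get

$$
\sup|r_0|\le\|d-Z\|_{1/\omega_2}\le\|d-Z\|_{2T}\le\frac{\zeta+\sum_i c_i\sqrt{\tau_i}}{\sqrt{2T}}.
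$$

This proves (21).

Finally, from rest we have $S_i(0)=\frac12(T_RR_i^2+T_LL_i^2)$. Hence $\zeta\to0$ as $k_z\to\infty$, uniformly over the admissible parameters. Choose $k_z$ so that (20) implies Objective 2. Then take $\omega<Y^{\min}/C^{\max}$ and $T=C^{\min}/(2Y^{\max}+4k_P)$. For large $k_P$, condition (19) holds. Since $k_P\sqrt T\to\infty$, the right side of (21) is eventually below $\Delta$. ∎

**Remark 1.** Bounds on $R_i$ and $L_i$ serve only to make the learning transient $\zeta$ small. Estimates (20) and (21) hold for all positive line parameters.

**Remark 2.** Proportional sharing at steady state, the objective of [1], can be retained for sustainable loads. Fix $\beta\in(0,1]$ and let $\bar c=\sum_i c_i$. Let $r^{\rm b}$ be $r_0$ saturated at $\pm\beta\bar c$, and forward it as a second signal. Feed $r_0-r^{\rm b}$ to the chain, and add $c_ir^{\rm b}/\bar c$ to $x_i$.

The chain input is then $r_0$ times a function with values in $[0,1]$. Proposition 4 therefore holds with $(K_n+\beta)c_i$ in place of $K_nc_i$. If $d\to\bar d$ with $|\bar d|\le\beta\bar c$, the chain input tends to zero. All signals are bounded, so $z_i\to0$ by Barbalat's lemma, and $I_i/c_i\to\bar d/\bar c$ for all $i$.

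## V. Optimality and Comparison

### A. A Lower Bound for All Controllers

We first show that the trade-off between $\kappa$ and $\Lambda$ in a single stage cannot be improved.

**Lemma 2.** *Let $\Lambda>1$ and $0<\kappa'<\kappa(\Lambda)$. There is $\eta>0$ such that every measurable $g:[0,\bar\lambda]\to[0,\infty)$ with $\int_0^{\bar\lambda}g^2\le\kappa'^2$ satisfies*

$$
\int_0^a(1-g)_+^2>\Lambda^2\big(f(a)+2\eta\big)\qquad\text{for some }a\in(0,\bar\lambda].
$$

*Proof.* Suppose the conclusion fails for given $\eta$ and $g$, and put $y=(1-g)_+$. By (5), $\int_0^a(y^2-p^2)\le2\Lambda^2\eta$ for all $a\le\bar\lambda$.

Let $w=\min\{N,(1-p)/p\}$, with $w=N$ where $p=0$. This function is nonincreasing. Since $g\ge1-y\ge0$, inequalities (11) and (12) give

$$
\kappa'^2\ge\int_0^{\bar\lambda}(1-y)^2\ge\int_0^{\bar\lambda}\left(\frac{w}{1+w}-wp^2\right)-2N\Lambda^2\eta.
$$

The last integrand lies in $[-1,1]$ and tends to $(1-p)^2$ as $N\to\infty$. Its integral thus tends to $\kappa(\Lambda)^2$. Choosing $N$ large and then $\eta$ small, independently of $g$, gives a contradiction. ∎

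**Proposition 5.** *Fix $n\ge2$, $0<K<K_n$, $\Delta>0$, $t_p\ge0$ and the electrical parameters in (1). There is a fleet for which no controller with preview $t_p$ meets Objectives 1 and 2. This holds even if the controller is centralized, knows all parameters, and measures all states and the load. Missions consisting of finitely many positive rectangular pulses suffice.*

*Proof.* We build nested pulse trains. Each train ends when the controller has left too much current to the slower sources.

*Step 1: constants.* Choose $\varepsilon\in(0,1)$ and $H>0$ such that

$$
\gamma^2:=\frac{K^2e^\varepsilon}{(1-\varepsilon)^3}<K_n^2,\qquad(2C+Y)\Delta\le\varepsilon H.
$$

Pulses have height $H$ and unit length, and $d=0$ between them. For a closed-loop solution, write

$$
J_i=\frac{I_i}{1-\varepsilon},\qquad Q_k=\sum_{i>k}J_i\quad(0\le k<n).
$$

By (14), $\gamma/\sigma_{k-1}<\kappa(\Lambda_k)$ for $1\le k<n$. Let $\eta_k$ and $\bar\lambda_k$ be the constants of Lemma 2 for $\Lambda=\Lambda_k$ and $\kappa'=\gamma/\sigma_{k-1}$.

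*Step 2: the fleet and the mission.* We define *blocks*, each with a positive *size*, using constants $B_k$ and pause lengths $W_k$ chosen below.

A 0-block is one pulse and has size $H^2$. For $k\ge1$, a $k$-block is a string of $(k-1)$-blocks separated by pauses of length $W_{k-1}$.

For $1\le k<n$, the string is ended as follows. After each sub-block, let $a$ be the sum of the sub-block sizes so far, divided by $B_k$. End the block if $a\ge\bar\lambda_k$, or if

$$
\int_{\text{block so far}}Q_k^2\,dt\ \ge\ \sigma_k^2B_k\big(f(a)+\eta_k\big). \tag{23}
$$

The size of the block is $B_k(f(a)+\eta_k)$, with the final value of $a$.

Let $E_k$ denote an upper bound on the sizes of $k$-blocks. The mission is a single $n$-block, ended as soon as the sum of its sub-block sizes exceeds $B_n-E_{n-1}$.

Start with $E_0=H^2$ and $W_0=t_p+1$, and choose the constants in order of increasing $k$. For $k<n$, put $B_k=E_{k-1}/\eta_k$. Each sub-block then raises $a$ by at most $\eta_k$. The sizes of $k$-blocks therefore lie between $B_k\eta_k$ and $E_k:=B_k(f(\bar\lambda_k+\eta_k)+\eta_k)$. For $k=n$, take $B_n$ so large that

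$$
K_n^2(B_n-E_{n-1})>\gamma^2B_n. \tag{24}
$$

Sub-block sizes are bounded below, so the duration of a $k$-block has a bound $D_k$ independent of the controller. With $\tau_0=0$, set

$$
\tau_k=\max\{\tau_{k-1},D_k/\varepsilon\},\qquad c_k^2=\frac{B_k}{(1-\varepsilon)\tau_k},\qquad W_k=\max\{W_{k-1},\tau_k\ln(1/\varepsilon)\}.
$$

This fixes the fleet independently of the controller. Every decision about the mission is made at the end of a pulse, and the next pulse starts more than $t_p$ later. The construction is thus compatible with preview $t_p$.

*Step 3: the mission is serviceable, whatever the outcomes of the tests (23).* Put $r_0^*=d$. On a $k$-block with $k<n$ and final value $a$, set

$$
x_k^*=\min\{1,a^{-1/2}\}\,r_{k-1}^*,\qquad r_k^*=r_{k-1}^*-x_k^*.
$$

These signals are zero outside the pulses. Finally, put $x_n^*=r_{n-1}^*$.

We claim that the integral of $r_k^{*2}$ over a $k$-block is at most its size. This holds for $k=0$. If it holds for $k-1$, then $\int r_{k-1}^{*2}\le aB_k$ over a $k$-block. Over that block, therefore,

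$$
\int x_k^{*2}\le B_k,\qquad\int r_k^{*2}\le B_kf(a),
$$

which proves the claim. The sub-block sizes of the $n$-block sum to at most $B_n$, so also $\int x_n^{*2}\le B_n$.

Consecutive $k$-blocks are at least $W_k$ apart, and $e^{-W_k/\tau_k}\le\varepsilon$. Hence

$$
\|x_k^*\|_{\tau_k}^2\le\frac{B_k}{\tau_k}\sum_{j\ge0}\varepsilon^j=c_k^2.
$$

The mission is serviceable, and so is each of its initial segments.

*Step 4: the controller fails.* Suppose it meets both objectives. Integrating the bus equation over one pulse gives $\int\sum_iI_i\ge H-(2C+Y)\Delta\ge(1-\varepsilon)H$. By the Cauchy–Schwarz inequality, $\int Q_0^2\ge H^2$ over every pulse.

A $k$-block lasts at most $\varepsilon\tau_k$. Objective 2, evaluated at the end of the block, gives

$$
\int_{k\text{-block}}J_k^2\le\frac{e^\varepsilon\tau_kK^2c_k^2}{(1-\varepsilon)^2}=\gamma^2B_k. \tag{25}
$$

We show by induction on $k<n$ that every $k$-block satisfies

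$$
\int_{k\text{-block}}Q_k^2\ \ge\ \sigma_k^2\times(\text{its size}). \tag{26}
$$

We have just proved this for $k=0$. Assume it for $k-1$, and suppose that some $k$-block violates it. Then (23) failed after each of its sub-blocks, and $a$ reached $\bar\lambda_k$.

Let $0=a_0<a_1<\cdots$ be the successive values of $a$, so that sub-block $j$ has size $e_j=B_k(a_j-a_{j-1})$. Define $g_j\ge0$ by

$$
\int_{\text{sub-block }j}J_k^2=\sigma_{k-1}^2g_j^2e_j,
$$

and put $g=g_j$ on $(a_{j-1},a_j]$. By (25), $\int g^2\le\gamma^2/\sigma_{k-1}^2$. Since $Q_k=Q_{k-1}-J_k$, the triangle inequality and the induction hypothesis give

$$
\int_{\text{sub-block }j}Q_k^2\ge\sigma_{k-1}^2(1-g_j)_+^2\,e_j.
$$

Let $a'$ be the point supplied by Lemma 2, and let $j$ be the first index with $a_j\ge a'$. Then $a_j\le a'+\eta_k$, so $f(a_j)\le f(a')+\eta_k$. Over the first $j$ sub-blocks,

$$
\int Q_k^2\ge\sigma_{k-1}^2B_k\int_0^{a'}(1-g)_+^2>\sigma_k^2B_k\big(f(a')+2\eta_k\big)\ge\sigma_k^2B_k\big(f(a_j)+\eta_k\big).
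$$

Thus (23) held after sub-block $j$. This contradiction proves (26).

Finally, $Q_{n-1}=J_n$ and $\sigma_{n-1}=K_n$. Summing (26) over the sub-blocks of the mission and using (24), we obtain

$$
\int_{n\text{-block}}J_n^2\ge K_n^2(B_n-E_{n-1})>\gamma^2B_n.
$$

This contradicts (25). ∎

**Remark 3.** The constant $K_n$ is a worst case over fleets, and the fleet constructed above has widely separated time constants. A particular fleet may need less. For example, if all time constants equal $\tau$, every serviceable mission has $\|d\|_\tau\le\sum_ic_i$. Dividing it in proportion to the ratings then has margin one.

### B. Comparison with Proportional and Linear Sharing

Consider two sources with an ideal linear split

$$
I_2=\nu*d,\qquad I_1=d-I_2, \tag{27}
$$

where $\nu$ is a finite signed measure on $[0,\infty)$. A point mass at zero gives fixed proportions. Other choices give the low-pass and high-pass splits commonly used with hybrid sources.

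**Proposition 6.** *Let $\Gamma=\tau_2/\tau_1\ge1$ and $c_2=\Gamma^{-1/4}c_1$. Suppose (27) satisfies $\|I_i\|_{\tau_i}\le Kc_i$ for $i=1,2$ on every nonnegative serviceable mission. Then $K\ge\frac14\Gamma^{1/4}$. For fixed proportions, $K\ge\frac12\Gamma^{1/4}$.*

*Proof.* Choose units with $c_1=\tau_1=1$, and put $\delta=\Gamma^{-1/4}$. Let $\hat\nu$ be the Fourier transform of $\nu$, and let $N=\sup_\Omega|\hat\nu(\Omega)|$ be the $L^2$ gain.

For $\Omega>0$, source 1 alone can carry $d=(1+\cos\Omega t)/2$. The long-run mean of $I_2^2$ is then at least $|\hat\nu(\Omega)|^2/8$ and at most $\|I_2\|_{\tau_2}^2$. Hence $N\le\sqrt8\,K\delta$. For fixed proportions, the mission $d\equiv1$ gives $N\le K\delta$.

By (N1), source 2 alone can carry a pulse on $[0,t_0]$ with $L^2$ norm $c_2\sqrt{\tau_2}=1/\delta$. On that mission,

$$
\frac{1-N}{\delta}\le\|I_1\|_{L^2(0,t_0)}\le Ke^{t_0/2}.
$$

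Letting $t_0\to0$ gives $1\le N+K\delta$, and both bounds follow. ∎

For $\Gamma=10^4$ and these ratings, even the best fixed proportions need a margin of at least $5$. The chain (8) needs at most $1.20$.

## VI. Conclusions

For $n$ sources with first-order Joule heating, the worst-case rating margin needed to replace full knowledge of the mission is the number $K_n$ defined by (3). An explicit chain of local sharing rules attains it. Adaptive current loops realize every larger margin on a bus with unknown lines, while holding any prescribed voltage band. In the worst case over fleets, centralization, exact electrical parameters and a forecast of fixed length do not lower the threshold.

The results assume a cold start, one known thermal time constant per source, ideal voltage sources and delay-free communication. The sharing law uses the history of its input, and tight voltage bands require high gains. The controller has not been tested experimentally. The corresponding margin remains open for sources with several thermal states or with additional instantaneous current limits.

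## Appendix

**Evaluation of (13).** For $0<\theta<1$, the set $\{\lambda:p(\lambda)\le\theta\}$ has length $(1-\theta^2/\Lambda^2)^{-2}$. Since $(1-p)^2=\int_p^1 2(1-\theta)\,d\theta$, Fubini's theorem gives

$$
\kappa(\Lambda)^2=\int_0^1\frac{2(1-\theta)}{(1-\theta^2/\Lambda^2)^2}\,d\theta=\left[\Lambda\operatorname{artanh}\frac\theta\Lambda+\frac{\theta(1-\theta)}{1-\theta^2/\Lambda^2}\right]_0^1=\Lambda\operatorname{artanh}\frac1\Lambda.
$$

**Growth of $K_n$.** Equation (3) is equivalent to

$$
K_n-K_{n-1}=(K_n+K_{n-1})\,e^{-2K_nK_{n-1}}.
$$

The increasing sequence $K_n$ therefore has no finite limit. Equation (3) also gives $K_n\le K_{n-1}\coth1$, so $K_n(K_n-K_{n-1})\to0$. With $U_n=K_n^2$, it follows that

$$
U_n-U_{n-1}=(4+o(1))\,U_ne^{-2U_n}\longrightarrow0.
$$

By the mean value theorem, the increments of $e^{2U_n}/(8U_n)$ tend to one. Hence $e^{2U_n}\sim8nU_n$. Taking logarithms gives $2U_n\sim\ln n$, and then $K_n^2=\frac12\ln(4n\ln n)+o(1)$.
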